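# Density estimation for biased data in Sobolev spaces when the bias is known only at the sample points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual density estimators for biased data evaluate the bias function $g$ only at the observations. We ask whether anything is lost if nothing else about $g$ is recorded. The density lies in a ball of $W_r^N[0,1]$, with $s=N-1/r>0$. The bias satisfies $0<g\le 1$, $\int g^{-a}\le M$ and a Hölder condition of order $\beta\in[0,1]$. For known class parameters, $a\beta<1$ and $M$ large enough, we find the exact order of the minimax $L_p$ risk for every $1\le p\le\infty$. The sampled values of $g$ give the same rates as the whole function, for all $p$, if and only if $a\ge1$ or $a\beta(2s+1)\ge1$. Otherwise a power of $n$ is lost, at least for $p\ge\max\{r,2\}$. One estimator is optimal for all $p$, and no logarithmic factor occurs.

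**MSC:** 62G07; 62G20; 62C20

**Keywords:** biased data; Sobolev spaces; inverse probability weighting; minimax rate

## 1 Introduction

Many sampling mechanisms favour some values of a random variable $X$ over others. If $X$ has density $f$ and the value $x$ is retained with probability $g(x)$, then the i.i.d. observations $Y_1,\dots,Y_n$ have density

$$f^Y(x)=\frac{g(x)f(x)}{\mu},\qquad \mu=\int gf. \tag{1.1}$$

The aim is to estimate $f$. The function $g$ is normally assumed known, but often only the numbers $g(Y_i)$ are available. For example, a survey file may give the weight of each sampled unit and say nothing about the units that were missed.

Estimation in model (1.1) goes back to Cox [1] and Vardi [2]. In 1991, Jones [3] studied a kernel estimator with the Horvitz–Thompson weights $1/g(Y_i)$. In 2004, Efromovich [4] obtained sharp $L_2$ asymptotics, and in 2010, Chesneau [5] treated the $L_p$ risk over Besov balls.

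In 2013, Wang, Wang and Zhou [6] considered Sobolev balls $W_r^N$ with $r<p$, assuming that $g$ is bounded away from zero and infinity. Their wavelet estimator is optimal up to logarithms, and its coefficients involve $g$ only through $g(Y_1),\dots,g(Y_n)$. The likelihood of $f$ does the opposite. It is proportional to $\prod_i f(Y_i)/(\int gf)^n$, so it involves $g$ only through an integral, on which these $n$ values have no effect. This suggests a question: *when are the values of $g$ at the sample points as useful as $g$ itself?*

In this paper, we answer the question for biases that may come close to zero. We assume that $\int g^{-a}\le M$ and that $g$ is Hölder of order $\beta\in[0,1]$, where $\beta=0$ means no regularity. Put

$$s=N-\frac1r>0,\qquad N'=s+\frac1p,\qquad \beta_1=\frac1{2s+a},\qquad \beta_2=\frac1{a(2s+1)}.$$

Let $a\beta<1$ and let $M$ be large enough. As a benchmark, the minimax $L_p$ risk for the least favourable known $g$ is of order $n^{-\theta_0}$, where

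$$\theta_0=\min\Big\{\frac N{2N+1},\ \frac{N'}{2s+1+1/a}\Big\}. \tag{1.2}$$

Our main result is that, when only the pairs $(Y_i,g(Y_i))$ are observed, the order is $n^{-\theta}$, where

$$\theta=\begin{cases}\theta_0, & a\ge1\ \text{ or }\ \beta\ge\beta_2,\\[4pt]
\min\Big\{\dfrac N{2N+1},\ \dfrac{2N'}{2s+1+(2+1/\beta)/a}\Big\}, & a<1,\ \beta_1<\beta<\beta_2,\\[10pt]
\min\Big\{\dfrac N{2N+1},\ \theta_*,\ \dfrac{N'}{(s+1)(1+1/a)}\Big\}, & a<1,\ \beta\le\beta_1,\end{cases} \tag{1.3}$$

$$\theta_*=\frac{N+\beta\big((2N+a)/p-a/r\big)}{D},\qquad D=N+\frac Na+1+\beta\Big(\frac{2N}a+1+\frac{1-a}r\Big).$$

The loss arises because small sets on which $g$ is tiny produce no observations. If $g$ is unknown there, the missing data look like a dip in $f$. Continuity helps because each observed value bounds $g$ from below on a short interval, and a second observation in that interval carries information about $f$. The middle rate in (1.3) is set by the number of such close pairs.

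Several related facts are known. Robins and Ritov [7] stressed the conflict between weighting and likelihood when selection probabilities are rough. Khan and Tamer [8] showed that heavy-tailed weights slow down the estimation of a mean. Rates like (1.2) occur in regression with a degenerate design [9], and Dorn [10] found that the logarithm in the uniform regression rate disappears under weak overlap. Close pairs govern the semiparametric lower bounds of Robins et al. [11] and the estimation of a sum from weighted samples [12]. To our knowledge, the comparison of the two observation schemes and the transitions in (1.3) are new.

## 2 Preliminaries

This section fixes the classes, describes the exponents and collects some tools.

### 2.1 Sobolev balls and bias functions

Let $N\ge1$ be an integer, $1\le r<\infty$, $N>1/r$ and $L>0$. Define

$$\mathcal F=\{f\in W_r^N[0,1]: f\text{ is a probability density},\ \|f^{(N)}\|_r\le L\}.$$

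For $a>0$, $0\le\beta\le1$ and $H,M\ge1$, let $\mathcal G$ be the set of Borel functions $g:[0,1]\to(0,1]$ such that

$$\int_0^1g^{-a}\le M,\qquad |g(x)-g(y)|\le H|x-y|^\beta\quad(x\ne y).$$

The second condition is void for $\beta=0$. We compare the risks

$$R_n^0=\sup_{g\in\mathcal G}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}E\|\hat f-f\|_p,\qquad R_n=\inf_{\hat f}\ \sup_{g\in\mathcal G}\ \sup_{f\in\mathcal F}E\|\hat f-f\|_p .$$

In $R_n^0$, the estimator may depend on $g$. In $R_n$, it is a function of $(Y_i,g(Y_i))_{i\le n}$ and the class parameters only. Clearly $R_n^0\le R_n$.

Every $g\in\mathcal G$ satisfies $M\ge\int_0^{1/2}(g(x)+Ht^\beta)^{-a}dt$ for all $x$. If $a\beta\ge1$, this bounds $g$ uniformly away from zero. Thus $a\beta<1$ is the only case that goes beyond the hypothesis on $g$ in [6].

**Remark** We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. All constants depend only on $N,r,L,a,\beta,H,M,p$, and $n$ is assumed large.

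### 2.2 The exponents

For $v\ge0$, consider the decreasing affine functions

$$\ell_0(v)=\frac{N-(\frac Na+\frac1r)v}{2N+1},\qquad \ell_1(v)=\frac{N-(\frac Na+\frac1r)v}{N+\frac Na+1},\qquad \ell_2(v)=\frac{2N-\big(\frac Na(2+\frac1\beta)+\frac1r\big)v}{2N+1},$$

with $\ell_2=-\infty$ if $\beta=0$. Put

$$\ell=\begin{cases}\ell_0,&\text{if $g$ is known or }a\ge1,\\ \max\{\ell_1,\min\{\ell_0,\ell_2\}\},&\text{otherwise.}\end{cases}$$

Let $v_+>0$ be the root of $\ell(v)=sv$. With $v\in[0,v_+]$ we associate

$$V=n^{-v},\qquad \eta=n^{-\ell(v)},\qquad h=(\eta V^{1/r})^{1/N},\qquad \tau=V^{1/a}. \tag{2.1}$$

These numbers describe errors of height $\eta$ and width $h$ on a set of measure $V$, on which the bias is about $\tau$. Since $\ell(v)\ge sv_+\ge sv$, we have $h\le V\le1$ and $\eta\to0$. Substitution gives

$$\begin{aligned}\eta^2nh\tau&=n^{(2+1/N)(\ell_0-\ell)},\\ \eta^{1+1/a}nh\tau&=n^{(1+1/a+1/N)(\ell_1-\ell)},\\ \eta^2n^2h\tau^{2+1/\beta}&=n^{(2+1/N)(\ell_2-\ell)}\qquad(\beta>0).\end{aligned} \tag{2.2}$$

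**Lemma 2.1** *The minimum of $\ell(v)+v/p$ over $[0,v_+]$ is $\theta_0$ if $g$ is known, and $\theta$ otherwise.*

*Proof* The roots of $\ell_j(v)=sv$ are

$$y_0=\frac1{2s+1+1/a},\qquad y_1=\frac1{(s+1)(1+1/a)},\qquad y_2=\frac2{2s+1+(2+1/\beta)/a}.$$

The value of $\ell(v)+v/p$ at $v_+$ is $N'v_+$. If $\ell=\ell_0$, the minimum is attained at an endpoint, which gives (1.2).

Now let $g$ be unknown and $a<1$. If $\beta=0$, then $\ell=\ell_1$, and the endpoint values are $\theta_*<N/(2N+1)$ and $N'y_1$.

If $\beta>0$, then $v_+=\max\{y_1,\min\{y_0,y_2\}\}$ and $y_1<y_0$. Moreover, $y_2\le y_1$ exactly when $\beta\le\beta_1$, and $y_2\ge y_0$ exactly when $\beta\ge\beta_2$. The lines $\ell_1$ and $\ell_2$ meet at

$$v_*=\frac{\beta(2N+a)}D,\qquad \ell_1(v_*)=\ell_2(v_*)=\frac{N-a\beta/r}D>0.$$

On $[0,v_*]$, the function $\ell=\min\{\ell_0,\ell_2\}$ is concave, with $\ell(0)=N/(2N+1)$. Beyond $v_*$, we have $\ell=\ell_1$. So the minimum is attained at $0$, at $v_+$, or at $v_*$ if $v_*\le v_+$. The last condition says that $\ell(v_*)\ge sv_*$, that is, $\beta\le\beta_1$. Finally, $\ell(v_*)+v_*/p=\theta_*$. □

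### 2.3 Auxiliary lemmas

Put $\phi=f/\mu$, so that $f^Y=g\phi$. Each $f\in\mathcal F$ is uniformly within $L$ of a polynomial of degree less than $N$, whose $L_1$ norm is at most $1+L$. Hence $\|f\|_\infty\lesssim1$. Also $\mu\le1$, and Jensen's inequality gives $\mu^{-a}\le\int g^{-a}f\lesssim1$. Therefore $\|\phi\|_\infty\lesssim1$ and $\int\phi\ge1$, and the measure

$$\kappa(dx)=\big(|\phi^{(N)}(x)|^r+g(x)^{-a}\big)\,dx$$

has total mass $\lesssim1$. For an interval $I$, write

$$\kappa_I=\kappa(I)/|I|,\qquad b_I=|I|^N\kappa_I^{1/r},\qquad \tau_I=\kappa_I^{-1/a}.$$

By Taylor's formula and Hölder's inequality, there is a polynomial $T_I$ of degree less than $N$ with

$$\sup_I|\phi-T_I|\le b_I. \tag{2.3}$$

Divide $I$ into $2N-1$ equal intervals. We call the first, third, fifth, and so on, the $N$ *blocks* of $I$.

**Lemma 2.2** *For each block $J$ of $I$, let $\sigma_J$ be a probability measure on $J$. For any numbers $m_J$, there is a unique polynomial $P$ of degree less than $N$ with $\int P\,d\sigma_J=m_J$ for all $J$. It satisfies $\sup_I|P|\lesssim\max_J|m_J|$.*

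*Proof* For any $P$, we have $\int P\,d\sigma_J=P(x_J)$ at some point $x_J\in\bar J$. These $N$ points are at least $|I|/(2N-1)$ apart, so Lagrange's formula gives the bound. Thus $P\mapsto(\int P\,d\sigma_J)_J$ is injective, hence bijective. □

**Lemma 2.3** *Let $J$ be a block of $I$ and $\phi^*=\sup_J\phi$. Then either $\phi^*\lesssim b_I$, or $\phi\gtrsim\phi^*$ on a subset of $J$ of measure at least $3|J|/4$.*

*Proof* The Remez inequality [13] gives $\sup_J|T_I|\le C_N\sup_E|T_I|$ for every measurable $E\subset J$ with $|E|\ge|J|/4$, where $C_N\ge1$. So $|T_I|\ge\sup_J|T_I|/(2C_N)$ on at least three quarters of $J$. If $\phi^*\ge8C_Nb_I$, then (2.3) gives $\phi\ge\phi^*/(4C_N)-b_I\ge\phi^*/(8C_N)$ on that set. □

**Lemma 2.4** (von Bahr–Esseen inequality [14]) *If $X_1,\dots,X_n$ are independent with mean zero and $1\le t\le2$, then $E|\sum X_i|^t\le2\sum E|X_i|^t$.*

## 3 Main results

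The estimator is built from local polynomial fits. Let $k=\lceil2\max\{r,2a,2\}\rceil$. Split the data into $2k-1$ groups, each consisting of two halves of size $n_1=\lfloor n/(4k-2)\rfloor$.

Consider one group, with halves $(Y_i')$ and $(Y_i'')$. We use one of three working weights:

$$q_0=g,\qquad q_1=1,\qquad q_2(x)=\max_i\big(g(Y_i')-H|x-Y_i'|^\beta\big)_+ .$$

The first requires $g$ to be known. The second gives the weighting of [3, 6]. The third, used only for $\beta>0$, is the positive part of McShane's extension [15] of the observed values. It satisfies $q_2\le g$.

For a working weight $q$ and a block $J$ of an interval $I$, set

$$\hat m_J=\frac1{n_1\int_Jq}\sum_{i}\frac{q(Y_i'')}{g(Y_i'')}\mathbf 1_J(Y_i''),\qquad \sigma_J(dx)=\frac{q(x)\mathbf 1_J(x)\,dx}{\int_Jq}. \tag{3.1}$$

If $\int_Jq=0$, set $\hat m_J=0$ and let $\sigma_J$ be uniform. Let $\hat P_I$ be the polynomial that Lemma 2.2 assigns to $(\sigma_J,\hat m_J)$. For $q_1$ and $q_2$, it uses $g$ only at the sample points.

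Next, let $v_i=v_+-i\ln2/\ln n$ for $0\le i\le i_*$, where $i_*$ is the last index with $v_i\ge0$. Define $V_i,\eta_i,h_i,\tau_i$ by (2.1), rounding $h_i$ down to the reciprocal of an integer. Then $V_i=2^iV_0$, $V_{i_*}>1/2$ and $h_0\sim V_0$. The slopes of $\ell$ lie between two negative constants, so

$$0<c_1\le\eta_i/\eta_{i-1}\le c_2<1. \tag{3.2}$$

Let $\mathcal D_i$ be the partition of $[0,1]$ into intervals of length $h_i$. At level $i$ we use

- $q_0$ if $g$ is known;
- $q_1$ if $g$ is unknown and either $a\ge1$ or $\ell(v_i)=\ell_1(v_i)$;
- $q_2$ in the remaining case, in which $\beta>0$ and $\ell(v_i)=\min\{\ell_0(v_i),\ell_2(v_i)\}$.

For $x\in I\in\mathcal D_i$, let $\hat\phi_i(x)$ be the median of $\hat P_I(x)$ over the $2k-1$ groups. This is the median device of Nemirovsky and Yudin [16]. Writing $[y]_t=\max\{-t,\min\{y,t\}\}$, we define

$$\hat\phi=\hat\phi_0+\sum_{i=1}^{i_*}\big[\hat\phi_i-\hat\phi_{i-1}\big]_{2\eta_{i-1}},\qquad \hat f_n=\frac{\hat\phi}{\max\{1,\int\hat\phi\}}. \tag{3.3}$$

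The estimator depends on $N,r,a,\beta,H$, but not on $p$, $L$ or $M$.

**Lemma 3.1** *Let $I$ be an interval and $z=n|I|\tau_I$. Then*

$$E\sup_I|\hat P_I-\phi|\lesssim b_I+\begin{cases}z^{-1/2},&q=q_0,\ \text{ or }\ q=q_1\text{ and }a\ge1,\\ z^{-a/(1+a)},&q=q_1\text{ and }a<1,\\ z^{-1/2}+\big(zn\tau_I^{1+1/\beta}\big)^{-1/2},&q=q_2.\end{cases}$$

*Proof* Apply Lemma 2.2 to $\hat P_I-T_I$ and use (2.3). It then suffices to bound, for each block $J$,

$$e=E\Big|\hat m_J-\int\phi\,d\sigma_J\Big|.$$

Given the first half of the group, $\hat m_J$ is nonnegative, and its mean is $\int\phi\,d\sigma_J$ whenever $\int_Jq>0$. Let $\phi^*=\sup_J\phi$. If $q\le g$, the conditional variance is at most $\phi^*/(n_1\int_Jq)$. Hence, for $q_0$ and $q_2$,

$$e\le E\min\Big\{2\phi^*,\ \Big(\frac{\phi^*}{n_1\int_Jq}\Big)^{1/2}\Big\}. \tag{3.4}$$

(i) For $q_0$, Jensen's inequality gives $\int_Jg\gtrsim|I|\tau_I$. So $e\lesssim z^{-1/2}$.

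(ii) For $q_1$, let $t=1+\min\{a,1\}$. By Lemma 2.4 and Jensen's inequality,

$$e^t\lesssim(n|I|)^{-t}\,n\int_Jg^{1-t}\phi\lesssim z^{1-t}.$$

This gives both bounds for $q_1$.

(iii) For $q_2$, we have $e\le2\phi^*\lesssim1$. So we may assume that $z\ge1$ and that the second alternative of Lemma 2.3 holds. By Markov's inequality, $|\{x\in I:g(x)<c\tau_I\}|\le c^a|I|\le|J|/4$ for a small constant $c$. Thus there is a set $S\subset J$ with $|S|\ge|J|/2$ on which

$$g\ge c\tau_I,\qquad f^Y\ge c'\tau_I\phi^*.$$

Divide $J$ into equal cells of length $w\sim\min\{|I|,\tau_I^{1/\beta}\}$, chosen so that $Hw^\beta\le c\tau_I/2$. Call a cell $Q$ *hit* if some $Y_i'$ lies in $Q\cap S$, and let $Z$ be the number of hit cells. On a hit cell, $q_2\ge c\tau_I/2$. Hence $\int_Jq_2\gtrsim Zw\tau_I$.

By concavity of $1-e^{-y}$, the probability that $Q$ is hit is at least

$$1-\exp(-c'n_1\tau_I\phi^*|Q\cap S|)\gtrsim\frac{|Q\cap S|}w\min\{1,n\tau_Iw\phi^*\}.$$

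Therefore

$$EZ\gtrsim\frac{|I|}w\min\{1,n\tau_Iw\phi^*\}.$$

Also $P(Z=0)\le\exp(-c''z\phi^*)$, since $Z=0$ means that no $Y_i'$ lies in $S$.

Hits of different cells are negatively correlated, because $(1-x-y)^{n_1}\le(1-x)^{n_1}(1-y)^{n_1}$ for the probabilities $x,y$ of disjoint sets. So $\operatorname{Var}Z\le EZ$, and Chebyshev's inequality yields

$$E\big(Z^{-1/2};\,Z\ge1\big)\le(2/EZ)^{1/2}+\min\{1,4/EZ\}\lesssim(EZ)^{-1/2}.$$

Inserting these bounds in (3.4), we obtain

$$e\lesssim\phi^*\exp(-c''z\phi^*)+\Big(\frac{\phi^*}{n\tau_Iw\,EZ}\Big)^{1/2}\lesssim z^{-1/2}+(zn\tau_Iw)^{-1/2}.$$

If $w\sim\tau_I^{1/\beta}$, this is the claim. If $w\sim|I|$, the last term is of order $z^{-1}\le z^{-1/2}$. □

For $I\in\mathcal D_i$, put

$$\rho_{iI}=V_i\kappa_I,\qquad \xi_{iI}=\sup_I|\hat\phi_i-\phi|.$$

Since $h_0\sim V_0$, there is a constant $C_*\ge1$ with $\sum_{I\in\mathcal D_0}\rho_{0I}\le C_*$.

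**Lemma 3.2** *If $\rho_{iI}\le C_*$ and $u\ge1$, then $P(\xi_{iI}>u\eta_i)\lesssim u^{-k}\rho_{iI}^2$.*

*Proof* Write $\rho=\rho_{iI}$. We have $b_I\lesssim\eta_i\rho^{1/r}$ and $\tau_I=\tau_i\rho^{-1/a}$. By (2.2), evaluated at $v_i$,

$$\begin{aligned}z^{-1/2}&\lesssim\eta_i\rho^{1/(2a)}&&\text{if }\ell\le\ell_0,\\ z^{-a/(1+a)}&\lesssim\eta_i\rho^{1/(1+a)}&&\text{if }\ell\le\ell_1,\\ \big(zn\tau_I^{1+1/\beta}\big)^{-1/2}&\lesssim\eta_i\rho^{(2+1/\beta)/(2a)}&&\text{if }\ell\le\ell_2.\end{aligned}$$

Each exponent of $\rho$ is at least $2/k$. By the choice of the working weight, Lemma 3.1 gives $E\sup_I|\hat P_I-\phi|\lesssim\eta_i\rho^{2/k}$ in every group.

If $\xi_{iI}>u\eta_i$, then at least $k$ groups have an error exceeding $u\eta_i$. By independence and Markov's inequality, this has probability at most $4^k(C\rho^{2/k}/u)^k$. □

The next lemma lets us sum over the levels without losing a logarithm. It is a weighted weak-type count of the kind used by Cohen, Dahmen, Daubechies and DeVore [17].

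**Lemma 3.3** *With $d_i=h_i/V_i$, we have*

$$\sum_{i=0}^{i_*}\sum_{I\in\mathcal D_i}d_i\min\{1,\rho_{iI}^2\}\lesssim1.$$

*Proof* Note that $\rho_{iI}=\kappa(I)/d_i$. Also $d_i\sim\eta_i^{1/N}V_i^{-s/N}$, so $\sum_{i\ge j}d_i\lesssim d_j$.

Fix $u>0$ and list the pairs $(i,I)$ with $\rho_{iI}>u$ in order of increasing $i$. Select a pair if its interval is disjoint from all intervals selected before. Every listed pair $(i,I)$ then meets a selected pair $(j,I')$ with $j\le i$.

At most $h_j/h_i+2$ intervals of $\mathcal D_i$ meet $I'$. Their total weight over all $i\ge j$ is at most

$$\sum_{i\ge j}d_i\Big(\frac{h_j}{h_i}+2\Big)=\sum_{i\ge j}\Big(d_j\frac{V_j}{V_i}+2d_i\Big)\lesssim d_j\le\frac{\kappa(I')}u.$$

The selected intervals are disjoint, so $\sum_{i,I}d_i\mathbf 1\{\rho_{iI}>u\}\lesssim1/u$. Multiply by $2u$ and integrate over $0<u<1$. □

**Theorem 3.4** *Let $\mathcal F$ and $\mathcal G$ be as in Section 2.1. The estimator (3.3) based on the pairs $(Y_i,g(Y_i))$ satisfies, for every $1\le p\le\infty$,*

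$$\sup_{g\in\mathcal G}\ \sup_{f\in\mathcal F}E\|\hat f_n-f\|_p\lesssim n^{-\theta}.$$

*Its version for known $g$ satisfies the same bound with $\theta_0$ in place of $\theta$.*

*Proof* Let $\varrho=\max_i\eta_iV_i^{1/p}$. By Lemma 2.1, it suffices to bound the risk by a multiple of $\varrho$. Since $f=\phi/\int\phi$ and $\int\phi\ge1$,

$$\|\hat f_n-f\|_p\le\|\hat\phi-\phi\|_p+\|\phi\|_p\|\hat\phi-\phi\|_1\lesssim\|\hat\phi-\phi\|_p .$$

Fix $x$, and let $j$ be the first index with $|\hat\phi_j(x)-\phi(x)|>\eta_j$. There are three cases.

- If there is no such index, the sum in (3.3) telescopes and the error is at most $\eta_{i_*}$.
- If $j\ge1$, the sum telescopes up to level $j-1$. By (3.2), the error is at most $\eta_{j-1}+2\sum_{i\ge j}\eta_{i-1}\lesssim\eta_j$.
- If $j=0$, the error is at most $|\hat\phi_0(x)-\phi(x)|+C\eta_0$.

Hence $|\hat\phi-\phi|\lesssim\eta_{i_*}+U_1+U_2$, where

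$$U_1=\big(|\hat\phi_0-\phi|-\eta_0\big)_+,\qquad U_2=\max_i\eta_i\mathbf 1\{|\hat\phi_i-\phi|>\eta_i\}.$$

Firstly, $\eta_{i_*}\le2\varrho$, because $V_{i_*}>1/2$.

Next, Lemma 3.2 applies to every interval of level $0$. Integrating it over $u\ge1$ gives

$$E\|U_1\|_p\le h_0^{1/p}\sum_{I\in\mathcal D_0}E(\xi_{0I}-\eta_0)_+\lesssim h_0^{1/p}\eta_0\sum_{I\in\mathcal D_0}\rho_{0I}^2\lesssim\varrho.$$

Finally, if $p=\infty$, then $U_2\le\eta_0=\varrho$. If $p<\infty$, Lemmas 3.2 and 3.3 give

$$E\|U_2\|_p^p\le\sum_{i,I}\eta_i^ph_iP(\xi_{iI}>\eta_i)\lesssim\varrho^p\sum_{i,I}d_i\min\{1,\rho_{iI}^2\}\lesssim\varrho^p.\qquad\square$$

## 4 Optimality

We now show that both bounds of Theorem 3.4 are sharp. Put

$$M_0=1+\frac1{1-a\beta}\quad(a\ge1),\qquad M_0=1+\frac1{1-a\beta}+\frac2{1-a}\quad(a<1).$$

**Theorem 4.1** *Let $\mathcal F$ and $\mathcal G$ be as in Section 2.1, with $a\beta<1$ and $M\ge M_0$. Then, for every $1\le p\le\infty$,*

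$$R_n\gtrsim n^{-\theta},\qquad R_n^0\gtrsim n^{-\theta_0}.$$

*Proof* Fix $v\in[0,v_+]$ and take $V,\eta,h,\tau$ from (2.1). By Lemma 2.1, it suffices to bound the risk from below by a multiple of $\eta V^{1/p}$.

Write $\Delta(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and the total variation distance is at most $\sqrt\Delta$. For Poisson processes with intensities $\lambda$ and $\lambda'$, we have $\Delta\le\int(\sqrt\lambda-\sqrt{\lambda'})^2$.

(i) *Reduction to testing.* We use Assouad's method [18]. Choose a nonzero smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Let $m=\lfloor V/h\rfloor\ge1$ and $\delta=c\eta$, where $c$ is a small constant. For $\omega\in\{0,1\}^m$, put

$$f_\omega(x)=1+\delta\sum_{j=1}^m\omega_j\psi(x/h-j+1).$$

Then $f_\omega\ge1/2$ and $\|f_\omega^{(N)}\|_r\le c\|\psi^{(N)}\|_r$. So $f_\omega\in\mathcal F$ for small $c$.

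Given $\omega$, we shall draw a bias $g$, possibly at random. We then observe a Poisson process of intensity $n'gf_\omega$, where $n'=4M^{1/a}n$, together with the value of $g$ at each of its points. Let $P_\omega$ be the law of this observation, averaged over $g$. Suppose that

$$P(g\notin\mathcal G\mid\omega)\le\frac1{16},\qquad \Delta(P_\omega,P_{\omega'})\le\frac14 \tag{4.1}$$

for all $\omega$ and all $\omega'$ differing from $\omega$ in one coordinate. We claim that the lower bound follows.

If $g\in\mathcal G$, then $\int g\ge M^{-1/a}$, so the expected number of points is at least $2n$. For large $n$, there are at least $n$ points with probability at least $15/16$. In that case, $n$ of them chosen at random form an i.i.d. sample from (1.1).

Apply any estimator $\hat f$ to this sample, and set $\hat f=0$ if there are too few points. Let $\hat\omega_j$ select the alternative closer to $\hat f$ in $L_1[(j-1)h,jh]$. Let $F$ be the fraction of indices with $\hat\omega_j\ne\omega_j$. By Hölder's inequality,

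$$\|\hat f-f_\omega\|_p\ge V^{1/p-1}\int_0^V|\hat f-f_\omega|\gtrsim\delta V^{1/p}F.$$

For uniformly distributed $\omega$, the second part of (4.1) gives $EF\ge1/4$. Since $F\le1$, the cases in which $g\notin\mathcal G$ or there are too few points contribute at most $1/8$ to $EF$. This proves the claim. If $g$ is one fixed function, the argument also covers estimators that know $g$.

It remains to construct $g$ satisfying (4.1). For $\beta=0$, we read $t_+^\beta$ as $\mathbf 1\{t>0\}$.

(ii) *The case $\ell(v)\ge\ell_0(v)$.* Take the fixed function

$$g(x)=\min\{1,\ \tau+(x-V)_+^\beta\}.$$

It satisfies the Hölder condition, and $\int g^{-a}\le1+1/(1-a\beta)\le M$. By (2.2), neighbouring laws satisfy $\Delta\le n'\tau\delta^2h\lesssim c^2$. So (4.1) holds for small $c$. This proves the bound for $R_n^0$, and the bound for $R_n$ in the present case.

(iii) *The case $\ell(v)<\ell_0(v)$.* Now $g$ is unknown, $a<1$, and $\ell(v)\ge\max\{\ell_1(v),\ell_2(v)\}$. Put $w_0=(\eta^2n^2h\tau^2)^{-1}$. By (2.2),

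$$n\tau w_0=(\eta^2nh\tau)^{-1}\le1,\qquad \eta^{1+1/a}nh\tau\le1,\qquad \tau\le w_0^\beta. \tag{4.2}$$

Moreover, $w_0/h=\eta^2(n\tau w_0)^2\le1$. Choose $w\in[w_0,2w_0]$ such that $h/w$ is an integer, and put

$$\Lambda=n\tau w,\qquad \varepsilon=\eta^{1/a}\tau.$$

Then $\Lambda\le2$, $w/h\le2\Lambda$ and $\varepsilon\le\tau$.

Divide $[0,mh]$ into cells $Q=[x_Q,x_Q+w)$. Given $\omega$, declare the cells *open* independently, with probabilities

$$\pi_Q=\frac{1-\delta}{f_\omega(x_Q)}\in[1-2\delta,1].$$

The other cells are *closed*. Thus a rise in $f_\omega$ is offset by closing more cells. With $\chi(t)=\min\{t,1-t\}_+$, define

$$g(x)=\min\Big\{1,\ \varepsilon+\tau\sum_{Q\text{ open}}\chi\Big(\frac{x-x_Q}w\Big)+(x-mh)_+^\beta\Big\}.$$

For large $n$, the truncation at $1$ has no effect on $[0,mh]$.

We first check that $g\in\mathcal G$ with high probability. By (4.2), the increments of the middle term are at most $\tau\min\{1,|x-y|/w\}\le|x-y|^\beta$. The last term obeys the same bound. These two terms are nonnegative and never positive together, so their sum is their maximum. Hence $g$ satisfies the Hölder condition.

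In $\int g^{-a}$, the open cells contribute at most $V\tau^{-a}\int_0^1\chi^{-a}\le2/(1-a)$. The interval $[mh,1]$ contributes at most $1/(1-a\beta)$. The expected contribution of the closed cells is at most $2\delta V\varepsilon^{-a}=2c$. By Markov's inequality, $P(g\notin\mathcal G\mid\omega)\le2c$.

Next, let $\omega$ and $\omega'$ differ only in that $\omega_j=1$ and $\omega_j'=0$. The observations in different cells and in $[mh,1]$ are independent. Their laws differ only in the $h/w$ cells of $[(j-1)h,jh]$. Fix one such cell $Q$, and call its two laws $P$ and $P'$. Note that $f_{\omega'}=1$ on $Q$. The observed values of $g$ reveal the state of $Q$ almost surely if $Q$ contains a point, and reveal nothing otherwise. So there are three kinds of outcome.

*The cell is open and contains points $x_1,\dots,x_l$, with $l\ge1$.* The likelihood ratio is

$$R=\frac{f_\omega(x_1)}{f_\omega(x_Q)}\ \prod_{i=2}^lf_\omega(x_i)\ \exp\Big(-n'\int_Qg\,(f_\omega-1)\Big).$$

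The first factor is $1+O(\delta w/h)$, and the exponent is $O(\delta\Lambda)$. Hence $|R-1|\le C^l\delta(\Lambda+l-1)$. Under $P'$, the probability of $l$ points is at most $(C\Lambda)^l/l!$. Summing over all outcomes of this kind,

$$\int(R-1)^2dP'\le\delta^2\sum_{l\ge1}\frac{(C^3\Lambda)^l}{l!}(\Lambda+l-1)^2\lesssim\delta^2\Lambda^2. \tag{4.3}$$

This also bounds their contribution to $\Delta(P,P')$.

*The cell is closed and contains a point.* Under either law, this has probability $\lesssim\delta n\varepsilon w$. Its contribution to $\Delta(P,P')$ has the same bound.

*The cell is empty.* This has probability $\gtrsim1$ under $P'$, because $\Lambda\le2$. By (4.3), the Cauchy–Schwarz inequality and the preceding case, its probabilities under $P$ and $P'$ differ by $O(\delta\Lambda+\delta n\varepsilon w)$. Its contribution is at most a constant times the square of this difference.

Since $n\varepsilon w\le2$, we obtain $\Delta(P,P')\lesssim\delta^2\Lambda^2+\delta n\varepsilon w$. Summing over the $h/w$ cells and using (4.2),

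$$\Delta(P_\omega,P_{\omega'})\lesssim c^2\eta^2n^2h\tau^2w+c\,\eta^{1+1/a}nh\tau\le2c^2+c.$$

The implied constant does not depend on $c$. Thus (4.1) holds for small $c$. □

Under the assumptions of Theorem 4.1, we have $R_n\sim n^{-\theta}$ and $R_n^0\sim n^{-\theta_0}$. Comparing the exponents gives the following conclusions.

(i) When $a\ge1$ or $a\beta(2s+1)\ge1$, we have $R_n\sim R_n^0$ for every $p$. Knowledge of $g$ away from the sample does not improve the minimax rate.

(ii) When $a<1$ and $a\beta(2s+1)<1$, we have $\theta<N'/(2s+1+1/a)$. So $R_n/R_n^0$ grows like a positive power of $n$ exactly when $\theta<N/(2N+1)$. This includes every $p\ge\max\{r,2\}$, since then $N'\le N$ and $2s+1+1/a>2N'+1$. For $\beta=0$, it includes every $p\ge1$.

(iii) When $a<1$ and $p=\infty$, Hölder continuity of order $\beta\le\beta_1$ gives the same rate as no regularity at all. For example, let $N=2$, $r=1$ and $a=1/2$. Then $R_n^0\sim n^{-1/5}$ for all $\beta\in[0,1]$, while

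$$R_n\sim\begin{cases}n^{-1/6},&0\le\beta\le2/5,\\ n^{-2\beta/(7\beta+2)},&2/5<\beta<2/3,\\ n^{-1/5},&2/3\le\beta\le1.\end{cases}$$

(iv) The rates are pure powers of $n$, even for $p=\infty$ and at the values of $p$ where two terms of (1.3) coincide.

**Remark** We have not treated adaptation to unknown $N,r,a,\beta,H$, or biases of smoothness $\beta>1$.
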